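# Efficient Estimation Is Equivalent to Likelihood Evaluation in Structural Models with a Gaussian Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators trained on simulations aim to match the accuracy of maximum likelihood without integrating over unobservables. We show that in a broad class of models the integration cannot be avoided. Take any polynomial-time simulator with finitely many outcomes and $d$ Gaussian shocks, and let two observed Gaussian attributes explain a share of each shock. The direction of their coefficient vector can be estimated efficiently in polynomial time, at every share below a given bound, if and only if the likelihood can be evaluated in polynomial time over the same range. Evaluation is on average over model-generated data, and up to a factor that depends only on the outcome. We also quantify partial efficiency. Suppose polynomially many linear comparisons of the shocks determine the outcome, and let $H$ be its entropy. Estimators with efficiency $\rho$, averaged over all shares, then yield an unbiased likelihood simulator whose relative error with $R$ draws is at most about $(1-\rho)H/\log R$. This bound is asymptotically sharp among methods that treat the model as a black box.

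**Keywords**: structural estimation, likelihood-free inference, statistical efficiency, computational costs, importance sampling, market entry.

# 1 Introduction

Many structural models are easy to simulate and hard to estimate. Given a vector of profit shocks, one can quickly find which firms enter a market. The probability of an observed entry pattern, however, is an integral over all the shocks. Evaluating it by counting simulated matches can take exponentially many draws in the number of firms.

Wei and Jiang (2021) propose to bypass this integral. Their Neural Net Estimator (NNE) learns a map from data moments to parameters, using only simulated datasets. In their entry game it comes close to the accuracy of simulated maximum likelihood at a small fraction of the cost. This finding raises a question about likelihood-free methods in general. When the integral really is hard, can some estimator still reach the accuracy of maximum likelihood cheaply?

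There is reason to expect that it can. The likelihood is a high-dimensional integral, often exponentially small, that differs for each observation. An estimator pools many observations and returns a few numbers.

This paper shows that the answer is no for a large class of models. We allow an arbitrary rule from $d$ Gaussian shocks to finitely many outcomes. Two observed Gaussian attributes explain a share $t$ of the variance of each shock. The task is to estimate one scalar, the angle that determines the ratio of the two coefficients. We assume nothing about the form of the estimator and use only its mean squared error.

We establish three results.

First, efficient estimation over a range of shares $(0,\bar t)$ is polynomially equivalent to likelihood evaluation over that range (Proposition 2). The likelihood is evaluated on average over model-generated data, up to a factor that depends only on the outcome. This factor is also recovered if the range is $(0,1)$ and polynomially many linear comparisons determine the outcome.

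Second, a partly efficient estimator performs a corresponding part of the integration (Proposition 3). For the same comparison-based models, let $H$ be the entropy of the outcome. Average efficiency $\rho$ lowers the scale of the log number of simulation draws from $H$ to $(1-\rho)H$.

Third, no unbiased simulator that treats the model as a black box can guarantee a better trade-off (Proposition 4).

These results separate two things that NNE might offer. A root-$n$ estimate can be exponentially cheaper than the likelihood integral. An efficient estimate cannot.

This paper relates to the literature on efficiency without a likelihood. Indirect inference with a rich auxiliary model can attain the Cramér–Rao bound (Gallant and Tauchen, 1996; Nickl and Pötscher, 2010), as can adversarial estimation (Kaji et al., 2023). Frazier et al. (2024) and Rödder et al. (2025) give guarantees for neural methods, and Jiang et al. (2026) prove efficiency with learned moments. These results hold the model fixed as the sample grows. We ask what efficiency costs as the number of unobservables grows.

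The closest reductions are by Montanari (2015) and Bresler et al. (2014). They show that estimating certain exponential families from their sufficient statistics is as hard as approximating a partition function. That obstacle comes from compressing the data, and it can disappear when the raw data are available. Our reduction covers every estimator on the raw data and needs only a scalar parameter. It also has a converse. Marcussen et al. (2024) relate the power of small circuits on many observations to a one-observation quantity, which is similar in spirit to our first step.

Our tools are known. The first step combines the projection of Hájek (1968) with the argument behind the van Trees inequality (Gill and Levit, 1995). The passage from scores to samples and densities follows the drift of Föllmer (1985), stochastic localization (Eldan, 2013; El Alaoui et al., 2022), and diffusion models (Song et al., 2021; Chewi et al., 2025). The link between score error and relative entropy appears in Verdú (2010), and the importance sampling bound follows Chatterjee and Diaconis (2018). The diffusion results start from a $d$-dimensional score at a single observation. What is new here is that any accurate estimator of one scalar supplies this score, with an error governed by its efficiency loss. The equivalence and the sharp trade-off follow from that link.

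# 2 Learning likelihoods from estimators

We first describe the model and the measure of accuracy. We then show how an estimator gives scores, and how scores give likelihoods. All proofs are in the Appendix.

## 2.1 Model and accuracy

A model draws an outcome $y$ from a distribution $q(\cdot|u)$ on a finite set, given an input $u\in\mathbb R^d$. The kernel $q$ only needs to be measurable. It absorbs any other covariates, parameters and shocks. A model is *deterministic* if $y=g(u)$. It has *$m$ comparisons* if, in addition, $g(u)$ is determined by the signs of $m$ affine functions of $u$. None of our cost bounds depends on the number of outcomes.

Let $x,z,\varepsilon$ be independent standard normal vectors in $\mathbb R^d$. For a share $t\in[0,1)$ and an angle $\alpha$, set

$$
u=w+\sqrt{1-t}\,\varepsilon,\qquad w=\sqrt t\,(x\cos\alpha+z\sin\alpha). \tag{1}
$$

The researcher knows $t$ and observes $n$ independent copies of $(x,z,y)$. The vectors $x$ and $z$ are attributes, $w$ is the index, and $\tan\alpha$ is the ratio of the two coefficients. The likelihood is

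$$
p_t(y|w)=\mathbb E\, q\big(y\,|\,w+\sqrt{1-t}\,\varepsilon\big). \tag{2}
$$

At $t=0$ this is the likelihood $p(y)=\mathbb E\,q(y|\varepsilon)$ of the original model without the two attributes. We drop outcomes with $p(y)=0$. Then (2) is positive and smooth in $w$.

The *score* is $s_t(w,y)=\nabla_w\log p_t(y|w)$. The Fisher information for $\alpha$ does not depend on $\alpha$, and equals

$$
I(t)=t\,\mathbb E\|s_t(w,y)\|^2 .
$$

An estimator $T$ is any function of the data, possibly randomized, with values in $\Theta=[-\pi/4,\pi/4]$. Its *risk* is

$$
\int_\Theta \mathbb E_\alpha(T-\alpha)^2\,\kappa(\alpha)\,d\alpha,\qquad \kappa(\alpha)=\tfrac4\pi\cos^2(2\alpha).
$$

For NNE, this is the expected test loss when parameters are drawn from $\kappa$. If the risk is at most $v$, we say that the estimator extracts the information

$$
J=\frac1n\big(v^{-1/2}-4\big)_+^2 . \tag{3}
$$

The constant 4 removes the information in the prior, so that $J\le I(t)$ at every sample size. We call $J/I(t)$ the *efficiency*. If $nv$ converges as $n\to\infty$, the efficiency converges to the usual ratio of the Cramér–Rao bound to the mean squared error.

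## 2.2 Learning scores

An accurate estimator must respond to each observation in roughly the way that maximum likelihood does. We can measure this response by placing the observation in simulated datasets and averaging the resulting estimates.

The response is a scalar, while the score has $d$ components. The second attribute closes this gap. At $\alpha=0$ the attribute $z$ has no effect on the outcome, and the derivative of the log likelihood in $\alpha$ is $\sqrt t\,z's_t(w,y)$. We may therefore redraw $z$ freely and correlate it with the estimate. This recovers all $d$ components.

**Proposition 1.** *Let $t,\eta\in(0,1)$, and let $T$ be any estimator with risk at most $v$. There is a randomized function $\widehat s(w,y)$, computed from $v$ and $\lceil 3d/(\eta v^2)\rceil$ runs of $T$ on simulated datasets, such that*

$$
t\,\mathbb E\|\widehat s(w,y)-s_t(w,y)\|^2\le I(t)-J+\eta .
$$

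*In particular, $J\le I(t)$.* □

The relative squared error of the recovered score is thus at most the efficiency loss, apart from a Monte Carlo term. The estimator need not be unbiased, smooth or asymptotically linear.

## 2.3 Learning likelihoods

It is tempting to integrate the score along a straight line in $w$. Proposition 1 gives no guarantee for this, because it controls the error only at pairs $(w,y)$ that the model tends to generate. We instead move $w$ and $t$ together along a Brownian path. If $W$ is a Brownian motion and $y\sim q(\cdot|W_1)$, then $(W_t,y)$ has exactly the law of $(w,y)$ at share $t$.

Fix $0\le t_0<\tau<1$ and a grid $t_j=t_0+jh$, where $h=(\tau-t_0)/K$. Let $\widehat s_j$ approximate $s_{t_j}$ for $1\le j<K$, and set $\widehat s_0=0$. For a path $w_0,\dots,w_K$, define

$$
V=\exp\sum_{j=0}^{K-1}\Big[\widehat s_j(w_j,y)'(w_{j+1}-w_j)-\frac h2\|\widehat s_j(w_j,y)\|^2\Big], \tag{4}
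$$

where each $\widehat s_j$ is evaluated once. When $t_0=0$ and the path is a Brownian bridge from $0$ to $w$, the weight $V$ approximates $p_\tau(y|w)/p(y)$.

For a nonnegative unbiased simulator $\widehat p$ of $p_t(y|w)$, define the relative error

$$
\operatorname{err}(\widehat p)=\frac12\,\mathbb E\Big|\frac{\widehat p}{p_t(y|w)}-1\Big|=\mathbb E\Big(1-\frac{\widehat p}{p_t(y|w)}\Big)_+ ,
$$

with $(w,y)$ drawn from the model. This error lies in $[0,1]$. It is near 1 if the simulator nearly always returns zero.

We compare four tasks, each at a share $t$ and a tolerance $\eta$. All outputs may be randomized.

- **(E) Efficient estimation.** Choose $n$ and compute an estimator whose risk gives $J\ge I(t)-\eta$.
- **(S) Score evaluation.** Compute $\widehat s(w,y)$ with $t\,\mathbb E\|\widehat s-s_t\|^2\le\eta$.
- **(L) Likelihood evaluation.** Compute $\widehat p(w,y)\ge0$ with $\mathbb E\sum_y|c(y)\widehat p(w,y)-p_t(y|w)|\le\eta$, for some positive function $c$ that does not depend on $w$.
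- **(U) Unbiased integration.** Compute a nonnegative unbiased simulator of $p_t(y|w)$ with $\operatorname{err}\le\eta$.

Cost counts arithmetic operations, comparisons, evaluations of standard functions (including the normal c.d.f.), and normal or uniform draws. A cost bound must hold on every input. The cost of an estimator includes reading its data and any training.

Fix $\bar t\in(0,1]$. A task is *tractable* for a class of models if one algorithm solves it for every model in the class, every $t\in(0,\bar t)$ and every $\eta\in(0,1)$, at a cost polynomial in $d$, $1/\eta$ and $1/(1-t)$.

**Proposition 2.** *Consider any class of models that can be simulated at a cost polynomial in $d$.*

*(i) If one of (E), (S) and (L) is tractable, then all three are.*

*(ii) Suppose also that $\bar t=1$ and that the models have polynomially many comparisons. Then these tasks are tractable if and only if (U) is. In that case (U) can also be solved at polynomial cost for $t=0$, that is, for the original likelihood $p(y)$.* □

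So an efficient estimator of one scalar can be turned into a routine for the $d$-dimensional integral (2). The converse direction is the idea behind simulated likelihood and simulated scores (Lerman and Manski, 1981; Hajivassiliou and McFadden, 1998). We prove it with polynomial bounds, and without any identification condition or starting value.

# 3 Partial efficiency and simulation costs

Estimators built on a few moments usually lose some efficiency. This section determines how much integration such an estimator performs.

## 3.1 An unbiased simulator

Define

$$
H(t)=\mathbb E\log\frac{q(y|u)}{p_t(y|w)} .
$$

In a deterministic model, $H(t)$ is the entropy of the outcome given the index. Counting simulated matches needs about $1/p_t(y|w)$ draws, and $H(t)$ is the mean logarithm of that number.

We use the recovered scores to steer the draws toward the observed outcome. Given $(w,y)$ at share $t_0$, start at $w_0=w$ and set

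$$
w_{j+1}=w_j+h\,\widehat s_j(w_j,y)+\sqrt h\,\zeta_j,\qquad u=w_K+\sqrt{1-\tau}\,\zeta_K, \tag{5}
$$

where the $\zeta_j$ are independent standard normal vectors. Let $\widehat p_R$ be the average of $q(y|u)/V$ over $R$ independent repetitions.

Suppose that for each $1\le j<K$ we have an estimator at share $t_j$. It uses $n_j$ observations and has a known risk bound $v_j$, so that it extracts information $J_j$. The *average efficiency* of these estimators is

$$
\rho=\frac{\sum_{j=1}^{K-1}J_j/t_j}{\sum_{j=1}^{K-1}I(t_j)/t_j}\in[0,1],
$$

with $\rho=1$ if the denominator is zero.

**Proposition 3.** *Suppose $q(y|u)$ can be evaluated, as in any deterministic model. Let $\eta\in(0,1]$ and $K=\lceil d/(\eta(1-\tau))\rceil$. Obtain each $\widehat s_j$ from Proposition 1 with tolerance $\eta/K$. Then $\widehat p_R$ is unbiased for $p_{t_0}(y|w)$ at every $(w,y)$. For $R\ge3$,*

$$
\operatorname{err}(\widehat p_R)\le\min\Big\{\sqrt{D/2},\ \frac{D+2}{\log R-2\log\log R}\Big\},\qquad D=(1-\rho)H(t_0)+\rho H(\tau)+\eta .
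$$

*The number of estimator runs and simulations per draw is polynomial in $d$, $1/\eta$, $1/(1-\tau)$ and $\max_j n_j$. If the model has $m$ comparisons and $1-\tau\le(\eta/4m)^2$, then $H(\tau)\le\eta$.* □

For comparison-based models, the leading term of the bound is

$$
\frac{(1-\rho)H(t_0)}{\log R}. \tag{6}
$$

The bound can also be read as a limit on estimators. If the integral needs exponentially many steps, then every polynomial-cost estimator must lose a fixed fraction of the information on average.

## 3.2 Comparison to other simulators

One might hope to use the estimators more cleverly. For example, a constant efficiency might be amplified into a polynomial-cost simulator. The next result rules this out for black-box methods, and shows that the constant in (6) is exact.

**Proposition 4.** *Fix $\rho,c,\gamma\in(0,1)$. For every large $d$ there is a finite family of models with $d$ comparisons and a common entropy $H=H(0)$ of order $d$, with the following properties.*

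*(i) For each $t\in(0,1)$, a single estimator has efficiency at least $\rho$ in every model of the family. Its cost is polynomial in $d$, $1/t$ and $1/(1-t)$.*

*(ii) Suppose an algorithm receives $y$, evaluates $g$ at no more than $e^{cH}$ points, and returns a nonnegative unbiased estimate of $p(y)$ in every model of the family. Then in some model its error is at least*

$$
\min\{1,(1-\rho)/c\}-\gamma .
$$

*The algorithm may know the family, call the estimators, and compute without limit.* □

In these families, Proposition 3 attains the error $\min\{1,(1-\rho)/c\}+o(1)$ within the same budget, because each draw uses polynomially many evaluations. The two bounds therefore agree for every $c\in(0,1)$. In particular, $(1-\rho)H$ is the exact threshold for the log budget at which the error can be guaranteed to fall below 1.

# 4 Examples

## 4.1 Market entry

Consider the game of Berry (1992), which Wei and Jiang use as a benchmark. Firm $j$ earns $b_j-\delta N+u_j$ if it is one of $N$ entrants, where $b_j$ collects the effects of its covariates. Take any equilibrium selection rule that is computable in polynomial time and depends only on the ranking of profits and on their signs at each $N$. With $d$ firms, the model has at most $2d^2$ comparisons.

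Divide all profits by $\sqrt{1-t}$. Then (1) becomes the same game with unit-variance shocks and two extra attributes. So task (E) is an ordinary estimation problem for entry games. A method that makes it tractable for all shares also computes the probabilities of typical entry patterns in any given market, by Proposition 2(ii).

The analysis also gives a check on efficiency that needs no likelihood. Lemma 1 in the Appendix, applied with exact scores and $t_0=0$, shows that $\frac h2\sum_{j=1}^{K-1} I(t_j)/t_j\le H(0)$. Hence

$$
\rho\ge\frac{h}{2\bar H}\sum_{j=1}^{K-1}\frac{J_j}{t_j}\qquad\text{for any positive }\bar H\ge H(0).
$$

Test errors give the $J_j$. One valid choice of $\bar H$ is the sum of the entropies of the individual firms' entry decisions.

## 4.2 Basket totals

A consumer buys product $j$ if $u_j>0$. The researcher knows the positive integer prices $a_j$ and sees only the total $y=\sum_j a_j\mathbb I\{u_j>0\}$. The two moments $\mathbb E[y\,a'x]$ and $\mathbb E[y\,a'z]$ are proportional to $(\cos\alpha,\sin\alpha)$, so a root-$n$ estimate is immediate.

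Efficiency is a different matter. This model has $d$ comparisons and $H(0)\le d\log2$. Suppose polynomial-cost estimators have average efficiency $\rho$ on the grid of Proposition 3, with $t_0=0$, $\eta=1$ and $1-\tau=(4d)^{-2}$. Take $R=\lceil2^{(1-\rho+\gamma)d}\rceil$ for a fixed $\gamma>0$. Then

$$
\Pr(\widehat p_R=0)\le\operatorname{err}(\widehat p_R)\le\frac{1-\rho}{1-\rho+\gamma}+o(1).
$$

Any nonzero draw exhibits a basket with total $y$. We would therefore solve the subset-sum problem, for a uniformly planted subset and with constant probability, in $2^{(1-\rho+\gamma)d}\operatorname{poly}(d)$ operations. For random $d$-bit prices, an efficiency of 72% would beat the heuristic $2^{0.283d}$ algorithm of Bonnetain et al. (2020).

# 5 Conclusion

In models with a Gaussian index, efficient estimation and likelihood evaluation have the same cost up to polynomial factors. An estimator such as NNE can still save large polynomial factors, as well as the effort of deriving a likelihood simulator. An exponential saving must be paid for with efficiency, and Propositions 3 and 4 give the sharp black-box bound on that trade-off.

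The results have limits. They concern outcomes that the model tends to generate, and they require accuracy across a range of shares. The attributes must move each shock separately, so a coefficient on a market-level variable is not covered. The polynomial overhead is also large, and we do not propose (5) as a practical simulator in its present form.

Two questions remain open. One is whether a single attribute suffices. The other is whether the full integral can be recovered when attributes are added to logistic or extreme-value shocks.

# A Appendix

## A.1 Preliminaries

Write $F(t)=\mathbb E\|s_t\|^2$, and let $P_\alpha$ be the law of one observation at the share under discussion. The symbol $C$ denotes a quantity bounded by a universal polynomial in $d$, $1/\eta$ and $1/(1-t)$. Its value may change from line to line.

**Scores.** Differentiating the Gaussian density in (2) gives $s_t=\mathbb E[u-w\,|\,w,y]/(1-t)$. By Jensen's inequality,

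$$
F(t)\le d/(1-t). \tag{7}
$$

**Rotations.** Let

$$
O_\xi(x,z,y)=(x\cos\xi-z\sin\xi,\ x\sin\xi+z\cos\xi,\ y).
$$

This map preserves the law of the attributes. The index of the rotated attributes at $\alpha+\xi$ equals the original index at $\alpha$. So $O_\xi$ carries $P_\alpha$ to $P_{\alpha+\xi}$.

**Smoothness.** Let $f_\alpha$ be the Gaussian density of $(x,z,u)$, and let $\dot w=\partial w/\partial\alpha$. Then

$$
\partial_\alpha\log f_\alpha=\frac{(u-w)'\dot w}{1-t},\qquad 
\partial^2_\alpha\log f_\alpha=-\frac{\|\dot w\|^2+(u-w)'w}{1-t}.
$$

Both have fourth moments at most $C$. Hence, for any function $\varphi$ of one observation with $|\varphi|\le b$,

$$
|\partial_\alpha\mathbb E_\alpha\varphi|+|\partial_\alpha^2\mathbb E_\alpha\varphi|\le Cb. \tag{8}
$$

In particular, $\operatorname{TV}(P_\alpha^n,P_{\alpha'}^n)\le Cn|\alpha-\alpha'|$. The derivative of the observed log likelihood at $\alpha=0$ is $\psi=\sqrt t\,z's_t(w,y)$. It is a conditional expectation of $\partial_\alpha\log f_\alpha$, so $\mathbb E_0\psi^4\le C$. Under $P_0$, the vector $z$ is independent of $(w,y)$, so $\mathbb E_0\psi^2=I(t)$.

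**Paths.** Let $W$ be a standard Brownian motion, $u=W_1$, $y\sim q(\cdot|u)$ and $w_j=W_{t_j}$. Let $\omega$ collect the independent random numbers used by the $\widehat s_j$. Write $P$ for the joint law of $(y,\omega,w_0,\dots,w_K,u)$.

Write $Q$ for the law under which $(y,\omega,w_0)$ has the same distribution and the rest is generated by (5). The laws $P^\tau$ and $Q^\tau$ omit $u$. Put $e_j=\mathbb E_P\|\widehat s_j-s_{t_j}\|^2$, and assume it is finite.

**Lemma 1.** *With sums over $1\le j<K$:*

*(a) $\mathcal{KL}(P\|Q)=H(t_0)-\mathbb E_P\log V$ and $\mathcal{KL}(P^\tau\|Q^\tau)=H(t_0)-H(\tau)-\mathbb E_P\log V$.*

*(b) $\mathbb E_P\log V=\frac h2\sum_j\big(F(t_j)-e_j\big)$.*

*(c) $H(t_0)-H(\tau)\le\frac h2\sum_jF(t_j)+\dfrac{d}{2K(1-\tau)}$.* □

*Proof.* (a) Condition on $(y,\omega,w_0)$, and use the walk (5) without drift as the reference law. By Bayes' rule, $P$ has density $q(y|u)/p_{t_0}(y|w_0)$, and $P^\tau$ has density $p_\tau(y|w_K)/p_{t_0}(y|w_0)$. Multiplying the ratios of Gaussian transition densities shows that $Q$ and $Q^\tau$ have density $V$. Take logarithms and expectations.

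(b) We have $p_t(y|w)=\mathbb E\,p_{t+h}(y|w+\sqrt h\zeta)$. Differentiating the Gaussian density gives

$$
h\nabla p_t(y|w)=\mathbb E\big[\sqrt h\,\zeta\,p_{t+h}(y|w+\sqrt h\zeta)\big].
$$

Therefore $\mathbb E_P[w_{j+1}-w_j\,|\,w_j,y,\omega]=h\,s_{t_j}(w_j,y)$. The $j$-th term of the sum in (4) thus has mean

$$
h\,\mathbb E_P\big[\widehat s_j'\,s_{t_j}-\tfrac12\|\widehat s_j\|^2\big]=\tfrac h2\big(F(t_j)-e_j\big).
$$

(c) We use the Gaussian logarithmic Sobolev inequality (Gross, 1975). For a smooth, positive and bounded $f$, under a normal law with covariance $h$ times the identity,

$$
\mathbb E[f\log f]-\mathbb Ef\,\log\mathbb Ef\le\tfrac h2\,\mathbb E\big[\|\nabla f\|^2/f\big].
$$

Apply it to $f=p_{t_j}(y|w_{j-1}+\cdot)$. Sum over $y$ and average over $w_{j-1}$. This gives $H(t_{j-1})-H(t_j)\le\frac h2F(t_j)$. Sum over $1\le j\le K$, and bound the last term using (7) and $h\le1/K$. □

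**Lemma 2.** *Suppose $\mathcal{KL}(P\|Q)\le D$. Then $\widehat p_R$ is unbiased at every $(w,y)$, and $\operatorname{err}(\widehat p_R)\le\sqrt{D/2}$ for every $R\ge1$. For $R\ge3$, also $\operatorname{err}(\widehat p_R)\le(D+2)/r$, where $r=\log R-2\log\log R$.* □

*Proof.* Since $V>0$ is the density of the steered walk, $q(y|u)/V$ has conditional mean $p_{t_0}(y|w_0)$ under $Q$. Let

$$
Z=\frac{q(y|u)}{V\,p_{t_0}(y|w_0)}=\frac{dP}{dQ}.
$$

By convexity and Pinsker's inequality, $\operatorname{err}(\widehat p_R)\le\frac12\mathbb E_Q|Z-1|\le\sqrt{D/2}$.

For the second bound, condition on $(w_0,y)$ and put $a=P(Z>e^r\,|\,w_0,y)$. Under $Q$, the variable $Z\,\mathbb I\{Z\le e^r\}$ has mean $1-a$ and variance at most $e^r$. Truncation can only lower the average of the draws. So the conditional error is at most $a+\sqrt{e^r/R}$.

We have $0<r\le\log R$, so $\sqrt{e^r/R}=1/\log R\le1/r$. Also $\mathbb E_P(\log Z)_-\le\mathbb E_P[1/Z]\le1$, so $\mathbb E_P(\log Z)_+\le D+1$. Markov's inequality gives $\mathbb Ea\le(D+1)/r$. □

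**Lemma 3.** *If the model has $m$ comparisons, then $H(\tau)\le2m\sqrt{(1-\tau)/\tau}$.* □

*Proof.* The conditional entropy of $y$ is at most the sum of the conditional entropies of the $m$ signs. Given $W_\tau$, a nonconstant sign is positive with probability $\Phi(X)$, where $X$ is normal with variance $\tau/(1-\tau)$.

By Jensen's inequality, a Bernoulli($a$) variable has entropy at most $2\log(\sqrt a+\sqrt{1-a})\le2\sqrt{a(1-a)}$. At $a=\Phi(X)$ this is at most $\sqrt2\,e^{-X^2/4}$, a function whose integral is $2\sqrt{2\pi}$. The density of $X$ is at most $\sqrt{(1-\tau)/(2\pi\tau)}$. Multiply the last two bounds. □

The last lemma shows that a polynomial sample size suffices for efficiency when computation is free.

**Lemma 4.** *Suppose $I=I(t)\ge\eta$. For $n\ge C$ there is an estimator with*

$$
\sup_{\alpha\in\Theta}\mathbb E_\alpha(T-\alpha)^2\le\frac{1+Cn^{-1/10}}{nI}.\qquad\square
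$$

*Proof.* Let $b=n^{1/20}$ and $\Delta=n^{-1/3}$. Let $\varphi$ be $\psi$ clipped to $[-b,b]$, and put $\mu(\alpha)=\mathbb E_\alpha\varphi$. Since $\varphi$ is odd in $z$, we have $\mu(0)=0$. The slope $\mu_1=\mu'(0)=\mathbb E_0[\varphi\psi]$ satisfies

$$
0\le I-\mu_1\le\mathbb E_0\psi^4/b^2\le Cn^{-1/10}.
$$

For $n\ge C$ we therefore have $\mu_1\ge\eta/2$. By (8), also $\mu(\Delta)\ge\mu_1\Delta-Cb\Delta^2\ge\eta\Delta/4$.

*Step 1: separation.* Let $a(\theta)$ be the Hellinger affinity between $P_\alpha$ and $P_{\alpha+\theta}$. It equals $\sum_y\mathbb E[G_y(X)G_y(X')]$. Here $G_y(x)=p_t(y|\sqrt t\,x)^{1/2}$, and $X,X'$ are standard normal vectors with coordinatewise correlation $\cos\theta$.

Expanding each $G_y$ in Hermite polynomials gives $a(\theta)=\sum_{k\ge0}c_k\cos^k\theta$ with $c_k\ge0$. So $a$ is even, and it is nonincreasing on $[0,\pi/2]$. Moreover,

$$
\mu(\Delta)\le2b\operatorname{TV}(P_0,P_\Delta)\le2b\sqrt{2(1-a(\Delta))}.
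$$

Hence $1-a(\theta)\ge\Delta^2/(Cb^2)$ whenever $\Delta\le|\theta|\le\pi/2$.

*Step 2: a preliminary estimate.* Split $\Theta$ into $n^4$ equal cells. Let $\widetilde\alpha$ maximize the likelihood of the first $n_1=\lceil n^{9/10}\rceil$ observations over the cell midpoints. Let $\alpha^\circ$ be the midpoint nearest to $\alpha$.

Under $P_{\alpha^\circ}$, apply Markov's inequality to the square root of each likelihood ratio. This gives

$$
\Pr(|\widetilde\alpha-\alpha^\circ|\ge\Delta)\le n^4a(\Delta)^{n_1}\le n^4\exp(-n^{2/15}/C)\le Cn^{-3}.
$$

Replacing $\alpha^\circ$ by $\alpha$ changes the law of the data by at most $Cn^{-3}$ in total variation. So $\theta=\alpha-\widetilde\alpha$ satisfies $|\theta|\le2\Delta$, except with probability $Cn^{-3}$.

*Step 3: one correction.* Apply $O_{-\widetilde\alpha}$ to the remaining observations. Given $\widetilde\alpha$, they are independent with law $P_\theta$. Let $\bar\varphi$ be their average of $\varphi$, and let $T$ be the projection of $\widetilde\alpha+\bar\varphi/\mu_1$ on $\Theta$.

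Suppose $|\theta|\le2\Delta$. By (8), the squared conditional bias before projection is at most $Cb^2\Delta^4=Cn^{-37/30}$. The conditional variance is at most

$$
\frac{I+Cb^2\Delta}{(n-n_1)\mu_1^2}\le\frac{1+Cn^{-1/10}}{nI}.
$$

The exceptional event adds $Cn^{-3}$. Since $\eta\le I\le C$, the claim follows. □

## A.2 Proofs

*Proof of Proposition 1.* By shuffling the data at random, we may assume that $T$ treats observations symmetrically. Draw $\xi\sim\kappa$ independently of a dataset $\mathcal D$, and put

$$
S=T(O_\xi\mathcal D)-\xi .
$$

Then $|S|\le\pi/2$. Under $\alpha=0$ the rotated data have parameter $\xi$, so $\mathbb E_0S^2\le v$.

Let $B(\alpha)=\mathbb E_\alpha T-\alpha$, for all real $\alpha$. Then $\mathbb E_\alpha S=\alpha+\int\kappa(\xi)B(\alpha+\xi)\,d\xi$. The density $\kappa$ vanishes at both ends of $\Theta$, and $\int(\kappa')^2/\kappa=16$. Also $\int\kappa B^2\le v$. Integration by parts and the Cauchy–Schwarz inequality give

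$$
\partial_\alpha\mathbb E_\alpha S\,\big|_{\alpha=0}=1-\int\kappa'B\ge1-4\sqrt v. \tag{9}
$$

From here on, expectations are at $\alpha=0$, and subscripts index observations. Define the vector

$$
A(w,y)=\mathbb E[z_1S\,|\,w_1=w,\ y_1=y].
$$

The derivative in (9) equals $\mathbb E[S\sum_i\psi_i]=n\sqrt t\,\mathbb E[A's_t]$.

Next, let $U=\sum_iz_i'A(w_i,y_i)$. By symmetry, and because $z_i$ is independent of $(w_i,y_i)$, we have $\mathbb E[SU]=\mathbb EU^2=n\,\mathbb E\|A\|^2$. The Cauchy–Schwarz inequality then gives $\mathbb EU^2\le\mathbb ES^2$. We have shown

$$
\mathbb E[A's_t]\ge\frac{1-4\sqrt v}{n\sqrt t},\qquad\mathbb E\|A\|^2\le\frac vn .
$$

Set $\lambda=(1-4\sqrt v)_+/(v\sqrt t)$. These two bounds and (3) give

$$
t\,\mathbb E\|\lambda A-s_t\|^2\le I(t)-2J+J=I(t)-J .
$$

It remains to simulate $A$. Given $(w,y)$, draw a standard normal $z_1$ and take $(w/\sqrt t,z_1,y)$ as the first observation. Simulate the other $n-1$ observations at $\alpha=0$, draw $\xi$, and compute $z_1S$. This vector has conditional mean $A(w,y)$ and mean squared norm at most $\pi^2d/4<3d$.

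Let $\widehat s$ be $\lambda$ times the average of $M$ independent copies. The simulation adds at most $3dt\lambda^2/M\le3d/(v^2M)$ to the bound. This is at most $\eta$ for $M=\lceil3d/(\eta v^2)\rceil$. □

*Proof of Proposition 2.* We prove part (i) as a cycle of three implications.

**(E) implies (S).** Take an estimator that solves (E) with tolerance $\eta/4$, and let $v_0$ be its risk. Its sample size is at most its cost, so it is polynomial. To apply Proposition 1 we need a computable bound on $v_0$.

Since $J\le I(t)$, inequality (7) gives $v_0^{-1/2}\le\Gamma$, where $\Gamma=4+\sqrt{nd/(1-t)}$. On $v\ge v_0$, the right side of (3) is $\Gamma^4$-Lipschitz in $v$. Put $\delta=\eta/(8\Gamma^4)$. Let $v$ be $\delta$ plus the average squared error over $N$ independent test runs with $\alpha\sim\kappa$.

By Hoeffding's inequality, $v\in[v_0,v_0+2\delta]$ except with probability at most $2e^{-N\delta^2/4}$. On this event, Proposition 1 with tolerance $\eta/4$ gives $t\,\mathbb E\|\widehat s-s_t\|^2\le3\eta/4$.

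In every case $v\ge\delta$. So the cost is polynomial, and $t\,\mathbb E\|\widehat s-s_t\|^2\le6d/\delta^2+2I(t)$. A polynomial $N$ makes the exceptional event contribute at most $\eta/4$.

**(S) implies (L).** Let $\delta\in(0,1)$. For any $t_0<\tau<\bar t$, take $K=\lceil d/(\delta(1-\tau))\rceil$, and solve (S) with tolerance $\delta/K$ at $t_1,\dots,t_{K-1}$. Since $h\le t_j$, we have $\frac h2\sum_je_j\le\delta/2$. Lemma 1 then gives

$$
\mathcal{KL}(P^\tau\|Q^\tau)\le\delta,\qquad\mathcal{KL}(P\|Q)\le\delta+H(\tau). \tag{10}
$$

Now set $t_0=0$ and $\tau=t$. Given $(w,y)$, draw a Brownian bridge from $0$ to $w$ on the grid, and return $\widehat p=V$.

Consider the law under which $y\sim p$ is independent of the Brownian path and of $\omega$. Relative to this law, $P^\tau$ has density $p_t(y|w)/p(y)$ and $Q^\tau$ has density $V$. By Pinsker's inequality,

$$
\mathbb E\sum_y|p(y)V-p_t(y|w)|=2\operatorname{TV}(P^\tau,Q^\tau)\le\sqrt{2\delta}.
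$$

Taking $\delta=\eta^2/2$ solves (L) with $c(y)=p(y)$.

**(L) implies (E).** Split $\Theta$ into $n^4$ equal cells, with midpoints $\alpha_k$ and prior masses $\kappa_k$. Let $w_{ik}$ be the index of observation $i$ at $\alpha_k$. Using independent calls to (L) with tolerance $n^{-3}$, define

$$
L_k=\prod_ip_t(y_i|w_{ik}),\qquad\widehat L_k=\prod_ic(y_i)\widehat p(w_{ik},y_i),\qquad\widehat T=\frac{\sum_k\alpha_k\kappa_k\widehat L_k}{\sum_k\kappa_k\widehat L_k}.
$$

Set $\widehat T=0$ if the denominator vanishes. The factors $c(y_i)$ cancel, so $\widehat T$ is computable.

Let $T^*$ be the same ratio with $L_k$ in place of $\widehat L_k$. It is the posterior mean under the discrete prior. Since $\sum_k\kappa_k\widehat L_k(\alpha_k-\widehat T)=0$,

$$
|T^*-\widehat T|\sum_k\kappa_kL_k=\Big|\sum_k\kappa_k(L_k-\widehat L_k)(\alpha_k-\widehat T)\Big|\le\frac\pi2\sum_k\kappa_k|L_k-\widehat L_k| .
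$$

Sum over the outcomes, and average over the attributes and the random numbers. The left side becomes $\mathbb E|T^*-\widehat T|$ under the discrete prior. Expanding the products and using independence bounds the right side by $\frac\pi2[(1+n^{-3})^n-1]$.

Under the discrete prior, the risk of $\widehat T$ exceeds that of $T^*$ by $\mathbb E(\widehat T-T^*)^2\le Cn^{-2}$. By (8), returning to the prior $\kappa$ changes the risk by at most $Cn^{-3}$.

If $I(t)\le\eta$, every estimator solves (E). Otherwise, $T^*$ does at least as well under the discrete prior as the estimator in Lemma 4. So $\widehat T$ has risk at most $(1+Cn^{-1/10})/(nI(t))$. Using $(a-4)_+^2\ge a^2-8a$ for $a\ge0$, we obtain $J\ge I(t)-Cn^{-1/10}$. A polynomial $n$ makes the last term at most $\eta$.

**Part (ii).** A solution of (U) with tolerance $\eta/2$ solves (L) with $c=1$.

Conversely, suppose (S) is tractable, and let $t\in[0,1)$. Set $t_0=t$, $\delta=\eta^2$, and

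$$
1-\tau=\min\{(1-t)/2,\ (\delta/4m)^2\}.
$$

Lemma 3 gives $H(\tau)\le\delta$, so (10) gives $\mathcal{KL}(P\|Q)\le2\eta^2$. By Lemma 2, a single draw has error at most $\eta$. Evaluating $q(y|u)=\mathbb I\{g(u)=y\}$ takes one simulation. □

*Proof of Proposition 3.* Proposition 1 gives $F(t_j)-e_j\ge(J_j-\eta/K)/t_j$. Use $h\le t_j$, the definition of $\rho$, and parts (b) and (c) of Lemma 1:

$$
\mathbb E_P\log V\ge\rho\,\frac h2\sum_{j=1}^{K-1}F(t_j)-\frac\eta2\ge\rho\,\big(H(t_0)-H(\tau)\big)-\eta .
$$

Part (a) of Lemma 1 then gives $\mathcal{KL}(P\|Q)\le D$, and Lemma 2 gives unbiasedness and the error bound.

One draw uses $\sum_j\lceil3dK/(\eta v_j^2)\rceil$ estimator runs. This number is polynomial because $v_j^{-1/2}\le4+\sqrt{n_jd/(1-\tau)}$. The last claim follows from Lemma 3. □

*Proof of Proposition 4.* Choose $\beta\in(c,1)$ and $\delta\in(0,1)$ such that

$$
\delta\beta<1-\rho,\qquad\delta>\min\{1,(1-\rho)/c\}-\gamma .
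$$

Label the shocks $u_0,\dots,u_{d-1}$. Define the bits $b_0=\mathbb I\{u_0>\Phi^{-1}(1-\delta)\}$ and $b_j=\mathbb I\{u_j>1\}$ for $j\ge1$. Let $\ell=\lfloor\beta(d-1)\rfloor$ and $B=(b_1,\dots,b_\ell)$.

For each permutation $\sigma$ of $\{0,1\}^\ell$, define a model $g_\sigma$. It reports all the bits, except that it replaces $B$ by $\sigma(B)$ when $b_0=1$. The outcome is a one-to-one function of the bits. So $H=(d-1)h_0+O(1)$, where $h_0$ is the entropy of $b_1$, and neither $H$ nor $I(t)$ depends on $\sigma$.

*Part (i).* The likelihood is a product of probit terms, so $I(t)$ is the sum of the information in the separate bits. Let $I_1(t)$ be the information in $b_1$. The expectation of $b_1$ times its score coordinate equals the standard normal density at 1. By the Cauchy–Schwarz inequality, $I_1(t)\ge t/20$.

Now delete the permuted block whenever $b_0=1$. The reduced model does not depend on $\sigma$, and its likelihood is an explicit product. Its information is

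$$
I(t)-\delta\ell I_1(t)\ge(1-\delta\beta)I(t).
$$

Apply the construction in "(L) implies (E)" to the reduced model, with tolerance $(1-\delta\beta-\rho)t/20$. The resulting estimator has $J\ge\rho I(t)$ and the stated cost.

*Part (ii).* Draw $\sigma$ uniformly, condition on $b_0=1$, and put $Y=\sigma(B)$. We can generate $(B,Y,\sigma)$ as follows. Draw $B$, a uniform string $Y$, and a uniform permutation $\sigma'$, all independent. Then obtain $\sigma$ by swapping the values of $\sigma'$ at $B$ and at $(\sigma')^{-1}(Y)$.

Run the algorithm on the same input and random numbers, with $g_{\sigma'}$ in place of $g_\sigma$. The queries and the output of this run are independent of $B$. The two runs agree unless this run queries the permutation at $B$ or at $(\sigma')^{-1}(Y)$.

There are at most $N=e^{cH}$ queries, and $\log N=(c/\beta+o(1))\,\ell h_0$. By the law of large numbers, the realized string $B$ has probability $e^{-\ell h_0+o_P(\ell)}$. Since $c<\beta$, the chance of querying $B$ tends to zero. The chance of querying $(\sigma')^{-1}(Y)$ is at most $N/2^\ell$, which also tends to zero.

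Given the other bits, $\log p(y)$ is an affine function of the number of ones in $B$, with a fixed nonzero slope. That number is binomial, and its largest atom is $O(\ell^{-1/2})$. So for any fixed $M>1$, an output independent of $B$ lies within a factor $M$ of $p(y)$ with probability $o(1)$. Removing the conditioning on $b_0$, the actual output satisfies

$$
\Pr\big(\widehat p/p(y)\notin[1/M,M]\big)\ge\delta-o(1).
$$

The $o(1)$ term does not depend on the algorithm.

Unbiasedness and Markov's inequality give $\Pr(\widehat p/p(y)>M)\le1/M$. The error, averaged over $\sigma$, is therefore at least $(1-1/M)(\delta-1/M-o(1))$. Take $M$ large and then $d$ large. Some $\sigma$ has at least the average error. □
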